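# The Spectrum Does Not Determine the Generalization of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the spectrum of the gossip matrix can predict the generalization error of decentralized SGD (D-SGD). We consider convex, smooth, Lipschitz losses, i.i.d. data, and a constant step size in the stable range. We construct two topologies on $m$ workers with identical eigenvalues whose worst-case generalization errors differ by a factor $m^{1/2-\epsilon}$. No two topologies differ by more than $2\sqrt m$, so the exponent is optimal. We also settle the worst-case order of the four topologies ranked by Zhu et al. (2022). The fully-connected graph, the grid and the ring attain the centralized rate. The exponential graph, second best in that ranking, is the only one that does not: it loses a factor $m^{\Theta(\eta^2\beta^2)}$, where $\eta$ is the step size and $\beta$ the smoothness constant. The lower bounds concern the expected generalization error itself, and not only a stability parameter.

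## 1 Introduction

In D-SGD, $m$ workers take local gradient steps while averaging their models with their neighbors through a gossip matrix $P$. Zhu et al. (2022) bounded the generalization error of the consensus model in terms of the spectral gap $1-\lambda$ of $P$. From this bound they ranked topologies by increasing error: fully-connected, exponential, grid, ring. Their proof passes through the sum of all squared eigenvalues, so one might hope to reach a tight bound by retaining more of the spectrum.

> **Question.** *How close to the truth can a spectral generalization bound for D-SGD be, and does it rank topologies correctly?*

We measure a topology by its worst-case generalization error divided by the centralized rate, and call this ratio $\kappa(P)$. Our contributions are the following.

- **The limit of spectral bounds.** Every nonnegative spectrum is realized by a topology with $\kappa=O(1)$ (Theorem 2). Some of these spectra are also realized by 6-regular graphs with $\kappa\ge m^{1/2-\epsilon}$ (Theorem 5). Since $1\le\kappa\le2\sqrt m$ at every stable step size, knowing all the eigenvalues can leave almost the whole range open.
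- **The order of the standard topologies.** We prove $\kappa=m^{\Theta(\eta^2\beta^2)}$ on the exponential graph (Theorem 6), while $\kappa=\Theta(1)$ on the other three. The step sizes involved are among those allowed by Zhu et al.

The closest work is by Le Bars et al. (2024). They show that $\kappa\le2$ on every graph when $\eta\beta\le2\min_kP_{kk}$. We show that this condition is sharp, and that the spectrum does not decide what happens beyond it. We know of no earlier lower bound for smooth convex D-SGD that exceeds the centralized rate at a stable step size.

## 2 Related Work

Hardt et al. (2016) and Lei and Ying (2020) developed the stability analysis of SGD. Richards and Rebeschini (2020) recovered the centralized rate on every graph for the variant of D-SGD that communicates after the gradient step.

For the variant studied here, Sun et al. (2021) and Wang et al. (2026a,b) give bounds with an additive term in $(1-\lambda)^{-1}$. Zeng and Lei (2025) remove the Lipschitz assumption using training errors. These are all upper bounds.

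In optimization, Vogels et al. (2022) and Takezawa et al. (2026) improve on the spectral gap by using all eigenvalues. Our results limit what that approach can achieve for generalization. A recent preprint (arXiv:2612.37375) finds non-spectral effects caused by the placement of different signals on different workers. Here all workers share one distribution.

## 3 Preliminaries

**Learning problem.** Each of $m\ge2$ workers holds $n\ge2$ examples $z_{k,i}$. The $N=mn$ examples are i.i.d. and form the training set $S$. The loss $f(\cdot;z)$ on $\mathbb R^d$ is nonnegative, convex, $G$-Lipschitz and $\beta$-smooth. The population and empirical risks are $F$ and $F_S$.

**D-SGD.** A gossip matrix $P$ is symmetric and doubly stochastic. Let $J$ have all entries $1/m$, and put $\lambda=\|P-J\|_2$. Starting from zero, the workers run
$$w_k^{(t+1)}=\sum_lP_{kl}w_l^{(t)}-\eta\nabla f\big(w_k^{(t)};z_{k,\zeta_t}\big),\qquad 0\le t<T.$$
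As in Zhu et al., the indices $\zeta_t$ are i.i.d. uniform on $\{1,\dots,n\}$. Remark A.1 covers indices drawn independently by each worker. The output is the consensus model $\bar w=\frac1m\sum_kw_k^{(T)}$.

Throughout, $c=\eta\beta\in(0,1)$. The step size is *stable* if $c\le1+\lambda_{\min}(P)$. Define
$$\kappa(P)=\frac{N}{\eta G^2T}\,\sup\,\mathbb E\big[F(\bar w)-F_S(\bar w)\big],$$
where the supremum is over dimensions, losses and distributions.

**Exponential graph.** Let $m=2^\nu$ and $\ell=\nu+1$. Let $\mathsf S$ be the cyclic shift on $\mathbb Z_m$. The symmetrized static exponential graph (Ying et al., 2021) has
$$P_{\exp}=\frac1{2\ell}\sum_{i=0}^{\nu}\big(\mathsf S^{2^i}+\mathsf S^{-2^i}\big).$$
The term $i=\nu$ is the self-loop.

**Notation.** We write $|\cdot|$ for the Euclidean norm. For $u\in(\mathbb R^d)^m$, $\|u\|_p$ is the $\ell_p$ norm of $(|u_k|)_k$. A matrix is *transitive* if the permutations of workers that preserve it act transitively. The constant $C$ may change from line to line.

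## 4 Topology-aware Upper and Lower Bounds

We first bound $\kappa$ from above through stability. We then give a general way to bound it from below. The proofs are in the appendix.

### 4.1 Algorithmic Stability

**Definition 1 (Amplification).** Let $\mathcal A(P)$ be the supremum of
$$\|(P-D_t)\cdots(P-D_1)u\|_\infty$$
over all $d$, all $t\ge0$ and all $\|u\|_\infty\le1$. Each $D_i$ ranges over block diagonal matrices with one symmetric $d\times d$ block per worker and $0\preceq D_i\preceq cI$.

**Lemma 1.** *We have $1\le\kappa(P)\le2\mathcal A(P)$. If the step size is stable, then $\mathcal A(P)\le\sqrt m$. If $c\le2\min_kP_{kk}$, then $\mathcal A(P)=1$.*

This lemma collects standard arguments. Its last assertion is the argument of Le Bars et al.

**Definition 2 (Hierarchical topology).** Let $\Pi_1,\dots,\Pi_K$ be partitions of the workers, each refining the previous one, from a single block down to singletons. Let $E_j$ average within the blocks of $\Pi_j$. A convex combination of the $E_j$ is called *hierarchical*.

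**Theorem 2 (Every nonnegative spectrum admits the centralized rate).** *Every hierarchical $P$ satisfies $\mathcal A(P)\le e^{1/(1-c)}$. Every list $1=\lambda_1\ge\dots\ge\lambda_m\ge0$ is the spectrum of a hierarchical matrix.*

The realization of the spectrum is classical (Perfect and Mirsky, 1965; Soules, 1983). The new part is the stability bound, which needs neither a spectral gap nor large self-weights. It includes the fully-connected matrix $J$.

**Theorem 3 (Stability on the exponential graph).** *Every $c\le1/2$ is stable for $P_{\exp}$, and for an absolute constant $C$,*
$$\mathcal A(P_{\exp})\le C(\log m)^{1/4}\,m^{Cc^2}.$$

**Comparison with existing results.** The condition of Le Bars et al. requires $c\le2/m$ on $J$ and $c\le2/\ell$ on $P_{\exp}$. It therefore excludes every fixed step size on large networks of either kind. In our normalization, the bound of Wang et al. (2026a) is $\kappa\le2+4cN/(1-\lambda)$, which grows with the sample size.

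### 4.2 Generalization Lower Bounds

Instability on one pair of datasets does not imply overfitting on i.i.d. data. The next lemma supplies this missing step.

**Lemma 4 (Generalization error from $\ell_1$ growth).** *Let $P$ be transitive with $\lambda<1$. Let $s,\sigma>0$ satisfy $s+\sigma\le c$ and $\|P-sI\|_2\le1-\sigma$. For every integer $\tau\ge0$ and every $T\ge\tau+2$,*
$$\kappa(P)\ge\frac{1-\lambda}{C_\sigma\log^3m}\,\big\|(P-sI)^\tau e_1\big\|_1\,\min\Big\{1,\frac nT\Big\},$$
*where $C_\sigma$ depends only on $\sigma$.*

The effect of one example spreads through the network as $(P-sI)^te_1$. Its Euclidean norm decays, but its $\ell_1$ norm can grow while it keeps reaching new workers. The signs alternate, so averaging would normally cancel this growth. We build a convex loss that records the magnitude of the oscillation in a second coordinate, whose network average is preserved by gossip.

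For a prime $q\equiv1\pmod4$ and $0\le\gamma\le1/2$, put
$$c_q(\gamma)=1-\frac{q^\gamma+q^{1-\gamma}-2\sqrt q}{(\sqrt q+1)^2}.$$
This function increases strictly from $c_q(0)=4\sqrt q/(\sqrt q+1)^2$ to $c_q(1/2)=1$.

**Theorem 5 (Cospectral separation).** *Let $0<\gamma<1/2$ and $c_q(\gamma)<c<1$. There is a constant $C$ such that, for infinitely many $m$, there are gossip matrices $P,P'$ with the following properties.*

1. *They have the same eigenvalues with the same multiplicities. Apart from a simple eigenvalue $1$, these lie in $[0,c_q(0)]$. In particular, the step size is stable.*
2. *$P$ is supported on a $(q+1)$-regular graph, with self-weights $c_q(0)/2$.*
3. *For all $n\ge2$ and $T\ge C\log m$,*
$$\kappa(P')\le2e^{1/(1-c)},\qquad\kappa(P)\ge m^\gamma\min\{1,n/T\}.$$

Since $c_q(0)\to0$ as $q\to\infty$, a polynomial separation exists for every fixed $c\in(0,1)$. With $q=5$ and $c$ close to $1$, any exponent $\gamma<1/2$ is reached. For these matrices $P$, the polynomial loss begins as soon as $c$ exceeds $2\min_kP_{kk}$.

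**Theorem 6 (Generalization on the exponential graph).** *There are absolute constants $a,b>0$ with the following property. For every $c\in(0,1/2]$, every sufficiently large $m=2^\nu$, and all $n\ge2$ and $T\ge\log_2m$,*
$$m^{ac^2}\min\{1,n/T\}\le\kappa(P_{\exp})\le m^{bc^2}.$$

### 4.3 Implications

**How far spectral bounds can be improved.**

**Corollary 7.** *For every $\epsilon>0$ there is $c\in(0,1)$ with the following property. Any upper bound on $\kappa$ that depends on the topology only through its spectrum is too large by a factor $m^{1/2-\epsilon}$ on infinitely many topologies, at a stable step size. This remains true if the bound may also decrease with the smallest self-weight.*

*Proof.* Apply Theorem 5 with $\gamma>1/2-\epsilon$ and $T=n$. The matrix $P$ has constant diagonal and the same trace as $P'$, so $\min_kP'_{kk}\le\min_kP_{kk}$. The bound at $P'$ is therefore at least $\kappa(P)\ge m^\gamma$, while $\kappa(P')=O(1)$. ∎

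The exponent cannot be raised. By Lemma 1, the bound $2\sqrt m$ is never too large by more than a factor $2\sqrt m$.

**Ranking of topologies.** Fix $c\le2/5$ and let $\log_2m\le T=O(n)$. Lemma 1 and Theorems 2 and 6 give the following table.

| Topology | Rank in Zhu et al. | Worst-case ratio $\kappa$ |
|---|---|---|
| Fully-connected | 1 | between 1 and 11 |
| Exponential | 2 | $m^{\Theta(c^2)}$ |
| Grid (self-weights at least $1/5$) | 3 | between 1 and 2 |
| Ring (weights $1/3$) | 4 | between 1 and 2 |

**Scope.** These are asymptotic worst-case results, and the constant $a$ that we obtain is very small. They do not conflict with the experiments of Zhu et al. on 32 and 64 workers. They also do not contradict that paper's inequality, which assumes Gaussian weight differences and has a term that does not decay with $N$. They show that the ranking inferred from it cannot become a worst-case theorem, even for convex losses. We bound the generalization error, and make no claim about excess population risk.

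## 5 Future Work

The matrix $P'$ in Theorem 5 is dense. We do not know whether both topologies can have bounded degree. The exponent in Theorem 6 is determined only up to an absolute constant. Our losses are high-dimensional, and the smallest dimension permitting a polynomial separation is open.

## 6 Conclusion

Topology changes the worst-case generalization rate of D-SGD even for smooth convex losses and identically distributed data. The spectrum can miss almost all of this effect. Among the four standard topologies, only the exponential graph suffers from it.

## Appendix A: Proofs

### A.1 Technical lemmas

We use four classical results.

**(F1) Ramanujan graphs** (Lubotzky et al., 1988). For every prime $q\equiv1\pmod4$ there are arbitrarily large connected $(q+1)$-regular Cayley graphs whose adjacency eigenvalues, other than $q+1$, lie in $[-2\sqrt q,2\sqrt q]$.

**(F2) Two-constants theorem** (see Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be an open annulus, $\mathcal I\subset\Omega$ a nondegenerate closed segment, and $K\subset\Omega\setminus\mathcal I$ compact. There is $\omega\in(0,1)$ such that every bounded holomorphic $H$ on $\Omega$ satisfies
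$$\max_K|H|\le\big(\sup_\Omega|H|\big)^{1-\omega}\big(\max_{\mathcal I}|H|\big)^\omega.$$

**(F3) Chebyshev's theorem.** On an interval of length $h$, a monic polynomial of degree $j$ attains absolute value at least $(h/4)^j$.

**(F4) Non-adjacent form** (Reitwiesner, 1960). Every integer is uniquely a sum of terms $\pm2^i$ whose exponents differ pairwise by at least $2$. No representation as a sum of signed powers of two has fewer terms.

**Lemma A.1.** *The nontrivial eigenvalues of $P_{\exp}$ lie in $[-1/2,\,1-2/\ell]$.*

*Proof.* The eigenvalues are $\ell^{-1}\sum_{i=0}^\nu a_i$, where $a_i=\cos(2^i\vartheta)$ and $\vartheta\in\frac{2\pi}m\mathbb Z$. If $\vartheta\notin2\pi\mathbb Z$, some $a_i$ equals $-1$. This gives the upper bound.

For the lower bound, $a_\nu=1$ gives
$$\sum_{i=0}^\nu a_i=\sum_{i<\nu}\frac{2a_i+a_{i+1}}3+\frac{a_0+2}3.$$
The last term is positive, and $\frac13(2a_i+a_{i+1})=\frac23(a_i+\frac12)^2-\frac12\ge-\frac12$. ∎

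### A.2 Algorithmic stability

**Proof of Lemma 1.** For $w,\tilde w\in\mathbb R^d$, put $\delta=w-\tilde w$ and $g=\eta(\nabla f(w;z)-\nabla f(\tilde w;z))$. Co-coercivity gives $\langle g,\delta\rangle\ge|g|^2/c$. Hence $g=D\delta$ with $0\preceq D\preceq cI$: take $D=gg^\top/\langle g,\delta\rangle$, or $D=0$ if $g=0$.

Replace $z_{j,i}$ by an independent copy and keep the same indices. The difference between the two runs satisfies
$$\Delta_{t+1}=(P-D_t)\Delta_t+r_t,\qquad\|r_t\|_1\le2\eta G\,\mathbf 1\{\text{worker }j\text{ draws }i\text{ at time }t\}.$$
The factors $P-D_t$ are symmetric. By duality, their products have $\ell_1$ operator norm at most $\mathcal A(P)$. The two consensus models are therefore at expected distance at most $2\eta GT\mathcal A(P)/N$.

The expected generalization error is the average over $(j,i)$ of the expected difference between the two models' losses at $z_{j,i}$. The Lipschitz property gives $\kappa\le2\mathcal A$.

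For a stable step size, $P-D$ has spectrum in $[-1,1]$, so $\mathcal A\le\sqrt m$. If $c\le2\min_kP_{kk}$, each diagonal block of $P-D$ has norm at most $P_{kk}$, so $\mathcal A=1$.

For the lower bound, let $z$ be uniform on $\{1,\dots,d\}$ and $f(w;z)=G\chi(w^z)$, where $w^z$ is coordinate $z$. Choose $\chi$ nonnegative, convex, 1-Lipschitz and $(\beta/G)$-smooth, with slope $-1$ on $(-\infty,\eta GT]$. Each draw of an example adds $\eta G/m$ to its coordinate of $\bar w$. As $d\to\infty$, the expected generalization error tends to $\eta G^2T/N$. ∎

**Proof of Theorem 2.** Write $P=\sum_jp_jE_j$ and $\Lambda_k=\sum_{j\ge k}p_j$. Define
$$N_k(u)=\max_{b\in\Pi_k}\Big(\frac1{|b|}\sum_{l\in b}|u_l|^2\Big)^{1/2},\qquad M_k=\exp\frac{1-\Lambda_k}{1-c}.$$

The symmetric operator $\sum_{j\ge k}p_jE_j-D$ acts separately on the blocks of $\Pi_k$, and its spectrum lies in $[-c,\Lambda_k]$. For $j<k$, every entry of $E_ju$ has norm at most $N_j(u)$. Hence
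$$N_k\big((P-D)u\big)\le\max\{\Lambda_k,c\}\,N_k(u)+\sum_{j<k}p_jN_j(u).\tag{1}$$

Since $M_j\le M_k$ for $j<k$, we have $\sum_{j<k}p_jM_j\le(1-\Lambda_k)M_k$. The same sum is a lower Riemann sum, so
$$\sum_{j<k}p_jM_j\le\int_0^{1-\Lambda_k}e^{x/(1-c)}\,dx\le(1-c)M_k.$$
Together these give $\sum_{j<k}p_jM_j\le(1-\max\{\Lambda_k,c\})M_k$.

By (1), the conditions $N_k(u)\le M_k$ for all $k$ are preserved by $P-D$. They hold when $\|u\|_\infty\le1$. Since $N_K=\|\cdot\|_\infty$, we obtain $\mathcal A(P)\le e^{1/(1-c)}$.

To realize a spectrum, take nested partitions in which $\Pi_j$ has $j$ blocks. Put $p_j=\lambda_j-\lambda_{j+1}$, with $\lambda_{m+1}=0$ and $E_0=0$. The operators $E_j-E_{j-1}$ are mutually orthogonal projections of rank one, and $P=\sum_j\lambda_j(E_j-E_{j-1})$. ∎

**Proof of Theorem 3.** Stability follows from Lemma A.1. For $c>1/48$, the bound follows from $\mathcal A\le\sqrt m$. Assume $c\le1/48$ and write $P=P_{\exp}$. Put
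$$t_0=\lceil24c\ell\rceil,\qquad\mu=\frac{t_0}{2\ell}\in[12c,\tfrac12].$$
Let $u^{(t)}=(P-D_t)u^{(t-1)}$ with $\|u^{(0)}\|_\infty\le1$. We use a weighted energy estimate, in the spirit of Davies (1987). Call a positive weight $h$ on $\mathbb Z_m$ *regular* if $h_k\le h_{k\pm2^i}/\mu$ for all $k,i$.

*Step 1: a pointwise inequality.* Let $u'=(P-D)u$, $v=u-Pu$ and $g=Du$. Since $\langle g_k,u_k\rangle\ge|g_k|^2/c$ and $c\le1$,
$$|u'_k|^2\le|(Pu)_k|^2+2\langle v_k,g_k\rangle-|g_k|^2/c\le|(Pu)_k|^2+c|v_k|^2.$$
Define
$$r(k,a)=u_{k+a}-(Pu)_k,\qquad V_i(k)=|r(k,2^i)|^2+|r(k,-2^i)|^2,\qquad V=\frac1{2\ell}\sum_{i=0}^\nu V_i.$$
The variance identity $P|u|^2=|Pu|^2+V$ gives, entrywise,
$$|u'|^2\le P|u|^2-V+c|v|^2.\tag{2}$$

*Step 2: triangles control $v$.* We have $r(k,a)+r(k+a,-a)=v_k+v_{k+a}$. Apply this to the triangle $k,k+a,k-a$ with $a=2^i$:
$$2v_k=r(k,a)+r(k+a,-a)+r(k,-a)+r(k-a,a)-r(k-a,2a)-r(k+a,-2a).$$
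For regular $h$, Cauchy–Schwarz gives
$$4\langle h,|v|^2\rangle\le\frac6\mu\,\langle h,2V_i+V_{i+1}\rangle,$$
where $V_{\nu+1}=V_\nu$. Summing over $i$ yields $\langle h,|v|^2\rangle\le(12/\mu)\langle h,V\rangle$.

Since $\mu\ge12c$, inequality (2) implies $\langle h,|u'|^2\rangle\le\langle Ph,|u|^2\rangle$. The matrix $P$ commutes with shifts, so $Ph$ is regular, and it has the same mass as $h$. Iterating,
$$\langle h,|u^{(t)}|^2\rangle\le\|h\|_1\quad\text{for all regular }h\text{ and all }t.\tag{3}$$

*Step 3: the last $t_0$ iterations.* Entrywise, $|u'|\le(P+cI)|u|$, and hence $|u'|^2\le(1+c)(P+cI)|u|^2$. The bound $t!\le e\sqrt t\,(t/e)^t$ gives, again entrywise,
$$(P+cI)^{t_0}\le\frac{t_0!}{t_0^{t_0}}e^{t_0(P+cI)}\le e\sqrt{t_0}\,e^{ct_0}\,e^{t_0(P-I)}.$$

The last factor equals $\prod_i\exp\big(\mu(\mathsf S^{2^i}+\mathsf S^{-2^i}-2I)\big)$. The coefficient of $X^j$ in $e^{\mu(X+X^{-1}-2)}$ is at most $e^{\mu^2-2\mu}\mu^{|j|}$. Therefore $e^{t_0(P-I)}e_0\le h$, where
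$$h_k=\sum_{\substack{j\in\mathbb Z^\ell\\ \sum_ij_i2^i\equiv k}}\ \prod_{i=0}^\nu e^{\mu^2-2\mu}\mu^{|j_i|}.$$
Changing $j_i$ by one shows that $h$ is regular. Since $\mu\le1/2$, its mass is
$$\Big(e^{\mu^2-2\mu}\,\frac{1+\mu}{1-\mu}\Big)^\ell\le e^{2\mu^2\ell}.$$

For $t\ge t_0$, apply (3) at time $t-t_0$:
$$|u^{(t)}_0|^2\le e\sqrt{t_0}\,e^{2ct_0+2\mu^2\ell}\le C\sqrt\ell\,e^{Cc^2\ell}.$$
By symmetry, this holds at every worker. For $t<t_0$, use $\|u^{(t)}\|_\infty\le e^{ct_0}$. ∎

### A.3 Generalization

**Proof of Lemma 4.** Put
$$B=P-sI,\qquad W=\|B^\tau e_1\|_1,\qquad\varepsilon=\sigma/2,\qquad L=\Big\lceil\frac{\log m}{1-\lambda}\Big\rceil.$$
Since $1-s$ is an eigenvalue of $B$, we have $\sigma\le s$. Every entry of $P^t$ is at most $2/m$ for $t\ge L$.

As $\kappa\ge1$, we may assume $W\ge1$. Then $W\le\sqrt m(1-\sigma)^\tau$ gives $\tau\le(\log m)/(2\sigma)$.

The entries of $B^\tau e_1$ have magnitude at most $1$. Those of magnitude below $1/(2m)$ contribute at most $W/2$. Grouping the others dyadically gives $\theta\in(0,1]$ and a set $U$ of workers with
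$$|(B^\tau e_1)_k|\ge\theta\quad(k\in U),\qquad\theta|U|\ge\frac W{4(\log_2m+3)}.\tag{4}$$

*Step 1: a convex function of two variables.* For $u\in\mathbb R^2$, let $H(u)=\theta|u|$ if $|u|\ge\theta$, and $H(u)=(|u|^2+\theta^2)/2$ otherwise. This function is convex and 1-smooth. Define
$$\varphi(x,y)=\frac s2x^2+\varepsilon\Big[H(x,\theta+y)-\theta y-\theta\sqrt{\theta^2+x_+^2}\Big].$$

The function $\theta\sqrt{\theta^2+x_+^2}$ is convex and 1-smooth, and $\varepsilon\le s$. So $\varphi$ is convex and $(s+\varepsilon)$-smooth. The bracket is at least $-x^2/2$, so $\varphi\ge0$.

For $y\ge0$, put $R=\sqrt{x^2+(\theta+y)^2}$. Then $\nabla\varphi=(sx-\varepsilon p,\,-\varepsilon\rho)$, where
$$p=\frac{\theta x_+}{\sqrt{\theta^2+x^2}}-\frac{\theta x}R,\qquad\rho=\frac{\theta x^2}{R(R+\theta+y)}.$$
Writing $[x]=\min\{|x|,\theta\}$, we read off
$$0\le p,\rho\le[x],\qquad|\nabla\varphi|\le|x|,\qquad\rho\ge\frac{[x]^2}{34\theta}\ \text{ if }y\le3\theta.\tag{5}$$

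*Step 2: the effect of one example.* Let $\xi_t$ be i.i.d. Bernoulli$(1/n)$. Starting from zero, define $x_t,y_t\in\mathbb R^m$ by
$$x_{t+1}=Bx_t+\varepsilon p_t+\xi_te_1,\qquad y_{t+1}=Py_t+\varepsilon\rho_t+\xi_te_1,\tag{6}$$
where $p_t,\rho_t$ are evaluated entrywise at $(x_t,y_t)$. By induction and (5),
$$y_t\ge0,\qquad\sum_kx_t(k)\ge0,\qquad\|x_{t+1}\|_2\le(1-\sigma/2)\|x_t\|_2+\xi_t.\tag{7}$$

Put $Y=\sum_ky_T(k)=\sum_{t<T}(\varepsilon\|\rho_t\|_1+\xi_t)$. We claim that
$$\mathbb EY\ge\frac{W\min\{1,T/n\}}{C_\sigma L\log^2m}.\tag{8}$$

Let $x^0_t=\sum_{u<t}\xi_uB^{t-1-u}e_1$. Let $\|\cdot\|_*$ be the Euclidean norm over all pairs $(t,k)$ with $t<T$. We have $x_t-x_t^0=\varepsilon\sum_{u<t}B^{t-1-u}p_u$, so Young's convolution inequality gives
$$\|x-x^0\|_*\le\frac\varepsilon\sigma\|p\|_*\le\frac12\|[x]\|_*.$$
Hence $\|[x^0]\|_*\le\frac32\|[x]\|_*$.

Suppose that $Y\le\theta m$, and expand
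$$y_t=\sum_{u<t}P^{t-1-u}(\varepsilon\rho_u+\xi_ue_1).$$
Terms with $t-1-u\ge L$ contribute at most $2Y/m\le2\theta$ to each entry. The other terms have total mass at most $LY$, summed over all $t<T$. So at most $LY/\theta$ pairs $(t,k)$ have $y_t(k)>3\theta$. By (5),
$$\|[x]\|_*^2\le(34/\varepsilon+L)\,\theta Y.$$

Let $Z$ count the workers $k\in U$ with $|x_t^0(k)|\ge\theta/2$ for some $t<T$. Then $\theta^2Z/4\le\|[x^0]\|_*^2$, and so
$$Y\ge\frac{\theta Z}{9(34/\varepsilon+L)}.\tag{9}$$
Since $Z\le m$, this also holds when $Y>\theta m$.

Fix $k\in U$. Consider the times $t_i=i(\tau+1)$ for $1\le i\le K=\lfloor(T-1)/(\tau+1)\rfloor$, with $t_0=0$. Flipping $\xi_{t_{i-1}}$ changes $x^0_{t_i}(k)$ by at least $\theta$. It does not affect $x^0$ up to time $t_{i-1}$.

Each value of $\xi_{t_{i-1}}$ has probability at least $1/n$. So $|x^0_{t_i}(k)|\ge\theta/2$ has probability at least $1/n$, conditionally on the earlier trials. As $K\ge T/(4(\tau+1))$,
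$$\mathbb EZ\ge|U|\big(1-e^{-K/n}\big)\ge\frac{|U|\min\{1,T/n\}}{8(\tau+1)}.$$
Together with (4) and (9), this proves (8).

*Step 3: the learning problem.* We give each example its own coordinates, a device familiar from Shalev-Shwartz et al. (2010) and Amir et al. (2021). Let $z$ be uniform on $\{1,\dots,Q\}$ with $Q>N$, and let $w=(w^1,\dots,w^Q)\in(\mathbb R^2)^Q$. Put $g=\sigma G/4$ and
$$\Phi(w)=\eta g^2\sum_{b=1}^Q\varphi\Big(\frac{w^b}{\eta g}\Big),\qquad\tilde\Phi(w)=\min_u\Big\{\Phi(u)+\frac G2|w-u|\Big\}.$$

The convex conjugate of $\tilde\Phi$ is that of $\Phi$ restricted to the ball of radius $G/2$. So $\tilde\Phi$ is convex, $G/2$-Lipschitz and $(s+\varepsilon)/\eta$-smooth, and $\nabla\tilde\Phi=\nabla\Phi$ wherever $|\nabla\Phi|\le G/2$. It is also nonnegative.

Choose $\chi\ge0$ convex, 1-Lipschitz and $\varepsilon/(2\eta g)$-smooth, with slope $-1$ on $(-\infty,2\eta GT]$. Set
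$$f(w;z)=\tilde\Phi(w)+g\,\chi(w^z_1+w^z_2).$$
This loss is nonnegative, convex and $G$-Lipschitz. Its smoothness constant is at most $(s+2\varepsilon)/\eta\le\beta$. All iterates have norm at most $\eta GT$, so $\chi$ is only evaluated on its linear part.

*Step 4: D-SGD follows (6).* Suppose the $N$ examples are distinct. Let $(x^{j,i},y^{j,i})$ solve (6) with $e_j$ in place of $e_1$ and $\xi_t=\mathbf 1\{\zeta_t=i\}$. We claim that block $z_{j,i}$ of $w_k^{(t)}$ equals $\eta g\,(x_t^{j,i}(k),y_t^{j,i}(k))$, and that all other blocks vanish.

This follows by induction, provided $|\nabla\Phi|\le G/2$ at these points. By transitivity, $\sum_jx_t^{j,i}(k)^2$ does not depend on $k$. It therefore equals its average over $k$, which is $\|x_t^{1,i}\|_2^2$. Exactly one index is drawn at each time, so (7) gives $\sum_i\|x_t^{1,i}\|_2\le2/\sigma$. By (5),
$$|\nabla\Phi(w_k^{(t)})|^2\le g^2\sum_{j,i}x_t^{j,i}(k)^2\le\frac{4g^2}{\sigma^2}=\frac{G^2}4.\tag{10}$$
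This proves the claim.

*Step 5: the generalization error.* The term $\tilde\Phi$ cancels in $F-F_S$. For distinct examples, (7) gives
$$F(\bar w)-F_S(\bar w)=\frac{\eta g^2}m\Big(\frac1N-\frac1Q\Big)\sum_{j,i,k}\big(x_T^{j,i}(k)+y_T^{j,i}(k)\big)\ge\frac{\eta g^2}m\Big(\frac1N-\frac1Q\Big)\sum_{j,i}Y^{j,i},$$
where each $Y^{j,i}$ has the law of $Y$.

Distinctness is independent of the indices and fails with probability at most $N^2/Q$. In every case $|F(\bar w)-F_S(\bar w)|\le\eta G^2T$. Letting $Q\to\infty$ gives
$$\kappa(P)\ge\frac{\sigma^2n}{16\,T}\,\mathbb EY.$$
Now apply (8). ∎

**Remark A.1 (Independent indices).** Suppose each worker draws its own index. The upper bounds are unchanged. Lemma 4 holds with an extra factor $1/\log(NT)$, and only (10) needs a new argument.

For fixed $t,k$, the variables $X_j=\frac{\sigma^2}4\sum_ix_t^{j,i}(k)^2$ are independent and lie in $[0,1]$. Their marginal laws are as before, so $\sum_j\mathbb EX_j\le1$ and $\mathbb E\exp(\sum_jX_j)\le e^2$.

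Put $\Gamma=2+\log(4mNT)$ and $g=\sigma G/(4\sqrt\Gamma)$. By a union bound, $|\nabla\Phi|\le G/2$ along the whole run, except with probability $1/(4N)$. The true error and the lower bound in Step 5 both have magnitude at most $\eta G^2T$. The exceptional event thus costs at most $1/2$ in $\kappa$, which is absorbed because $\kappa\ge1$.

**Proof of Theorem 5.** Let $A$ be the adjacency matrix of a graph from (F1), and put
$$P=\frac{A+2\sqrt q\,I}{(\sqrt q+1)^2}.$$
This matrix is transitive and has the stated spectrum and self-weights. Theorem 2 supplies $P'$, and Lemma 1 bounds $\kappa(P')$.

Choose $\gamma<\gamma_1<\gamma_2<\gamma_3<1/2$ with $s:=c_q(\gamma_2)<c$. Lemma 4 applies to $B=P-sI$ with $\sigma=\min\{s,c-s\}$. It therefore suffices to find, for large $m$, some $\tau\le C\log m$ with
$$\|B^\tau e_1\|_1\ge m^{\gamma_1}(\log m)^{-C}.\tag{11}$$
Constants may depend on $q$, $c$ and the $\gamma_i$. We use non-backtracking walks, as Lubetzky and Peres (2016) and Kamber (2016) do for other $\ell_p$ estimates.

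*Step 1: coefficient bounds.* Let $A_r$ count non-backtracking walks of length $r$. Its row and column sums equal a common value in $[q^r,2q^r]$. The standard recursion for these matrices gives
$$\sum_{r\ge0}A_rz^r=(1-z^2)\big(I-zA+qz^2I\big)^{-1}.\tag{12}$$

At an eigenvalue $2\sqrt q\cos\vartheta$, the denominator factors as $(1-\sqrt qe^{i\vartheta}z)(1-\sqrt qe^{-i\vartheta}z)$. The coefficient of $z^r$ therefore has modulus at most $2(r+1)q^{r/2}$. In particular, (12) holds on vectors of mean zero for $|z|<q^{-1/2}$. For $e^\circ=e_1-Je_1$,
$$\|A_re^\circ\|_1\le\min\big\{4q^r,\ 2(r+1)q^{r/2}\sqrt m\big\}.\tag{13}$$

Let $R$ be the largest integer with $4q^R\le m$. Let $U$ be the support of $A_Re_1$, and put $b_r=\langle\mathbf 1_U,A_re^\circ\rangle$. Since $|U|\le2q^R\le m/2$, we have $b_R\ge q^R/2$.

*Step 2: cancellation is limited.* On the annulus $\Omega=\{1/q<|z|<q^{\gamma_3-1}\}$, define
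$$H(z)=(qz)^{-R}\sum_{r\ge0}b_rz^r.$$
By (13), each term with $r\le R$ has modulus at most $4$. Each term with $r>R$ has modulus at most $4\sqrt q\,(r+1)q^{(\gamma_3-1/2)(r-R)}$. Thus $|H|\le C\log m$ on $\Omega$.

The mean of $H$ on each centered circle in $\Omega$ is $b_Rq^{-R}\ge1/2$. Apply (F2) to $\mathcal I=[-q^{\gamma_2-1},-q^{\gamma_1-1}]$ and a fixed circle disjoint from it. We obtain $\xi=q^{\gamma'-1}$, with $\gamma'\in[\gamma_1,\gamma_2]$, such that $|H(-\xi)|\ge(\log m)^{-C}$.

*Step 3: from the resolvent to a power.* We have
$$I+\xi A+q\xi^2I=\xi(\sqrt q+1)^2(B+\delta I),\qquad\delta=s+1-c_q(\gamma')\ge1.$$
By (12) and the Neumann series,
$$\sum_{t\ge0}\|B^te^\circ\|_1\ge\|(B+\delta I)^{-1}e^\circ\|_1\ge C^{-1}(q\xi)^R|H(-\xi)|\ge m^{\gamma_1}(\log m)^{-C}.$$

Since $\|B^te^\circ\|_1\le\sqrt m(1-\sigma)^t$, the terms with $t>C\log m$ sum to at most $1$. Also $\|B^tJe_1\|_1\le1$. Taking the largest remaining term proves (11). ∎

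**Proof of Theorem 6.** The upper bound follows from Theorem 3 and Lemma 1. For the lower bound, write $P=P_{\exp}$ and put
$$r=\lfloor c\ell/576\rfloor,\qquad j=\lfloor cr/48\rfloor,\qquad\tau=r+j.$$
For large $m$ we have $j\ge1$ and $\tau+2\le\log_2m$. Let $U$ be the set of workers at graph distance at least $r$ from $0$. Put $\pi_t=\langle\mathbf 1_U,P^te_0\rangle$, so that $\pi_t=0$ for $t<r$.

*Step 1: many walks are shortest paths.* Each step of the gossip walk adds $\pm2^i$, with $i$ uniform on $\{0,\dots,\nu\}$. Suppose the first $r$ exponents are at most $\nu-2$ and differ pairwise by at least $2$. Their signed sum $x$ is then in non-adjacent form.

For any integer $h$, the non-adjacent form of $x+h2^\nu$ consists of these $r$ terms together with the shifted terms of $h$. By (F4), $x\bmod m$ lies in $U$.

At each step, at most $3r$ exponents are forbidden. Hence
$$\pi_r\ge(1-3r/\ell)^r\ge e^{-6r^2/\ell}\ge e^{-cr/96}.$$

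*Step 2: choosing the curvature.* The function
$$s\mapsto\langle\mathbf 1_U,(P-sI)^\tau e_0\rangle=\sum_{t=r}^\tau\binom\tau t(-s)^{\tau-t}\pi_t$$
is a polynomial of degree $j$. Its leading coefficient has magnitude $\binom\tau j\pi_r\ge(48/c)^j\pi_r$. By (F3), some $s\in[c/4,c/2]$ satisfies
$$\|(P-sI)^\tau e_0\|_1\ge\Big(\frac c{16}\Big)^j\Big(\frac{48}c\Big)^j\pi_r\ge e^{cr/96-1}\ge e^{-2}\,m^{c^2/55296}.$$

Since $s\le1/4$, Lemma A.1 gives $\|P-sI\|_2\le1-s\le1-c/4$. It also gives $1-\lambda\ge2/\ell$ for large $m$. Lemma 4 with $\sigma=c/4$ now yields
$$\kappa(P_{\exp})\ge\frac{m^{c^2/55296}}{C_c\log^4m}\,\min\{1,n/T\}.$$
This proves the claim for any $a<1/55296$. ∎
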